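# Fixed Points of Max-sum Diffusion on Supermodular Problems: A Short Proof for Unary Messages and a Counterexample Beyond Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Werner (CVPR 2008) stated that, for supermodular interactions of any arity, the lowest active states at a fixed point of max-sum diffusion form an optimal solution. We give a self-contained proof of a few lines, which needs no result on lattices or constraint satisfaction. It assumes that each interaction is coupled with each of its variables, and that all messages are unary or, more generally, that the transformed interactions are supermodular. The original proof also needs the latter condition, although the original statement omits it. We show that it cannot be dropped. On an instance with four variables and messages on pairs, diffusion started from zero, with a suitable order of updates, stops at a fixed point whose lowest active states are not optimal.

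## 1. Introduction

Soft constraint optimisation (MAP-MRF) asks for the maximum of a sum of functions of discrete variables. Schlesinger's linear programming (LP) relaxation [9] bounds this maximum from above, and *max-sum diffusion* [7] lowers the bound by local updates; see [13] for a survey. In general, the algorithm can stop at a point that does not minimise the bound.

For binary supermodular problems, the relaxation is exact by Schlesinger and Flach [10]; see also [13] and [8, Proposition 11.17]. Werner [14] extended diffusion to any arity. His Theorem 2 states that, for supermodular interactions, a solution can be read off any fixed point. Cooper [1] proved exactness of the n-ary relaxation, and Cooper et al. [2] obtained a similar result for virtual arc consistency. Kolmogorov, Thapper and Živný [6] characterised all languages for which the basic relaxation is exact.

This paper makes two contributions.

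**A short proof (§4).** We prove Werner's theorem when each interaction is coupled with each of its variables and either all messages are unary or the transformed interactions are supermodular. The arity and the finite ordered domains are arbitrary, and weights may equal $-\infty$.

The closest work, and the shortest n-ary proof known to us, is [14]. It forms a constraint satisfaction problem (CSP) from the maximisers of the interactions and then calls on theorems of Topkis [11] and of Jeavons and Cooper [4]. We replace the CSP and both theorems by the choice of one minimal maximiser.

**A counterexample for messages of higher arity (§5).** The statement in [14] also admits messages that depend on several variables. In that generality it is false, so we cannot prove it as printed. Its proof begins by asserting that equivalent transformations preserve supermodularity, which can fail for such messages. Our theorem covers every case in which the transformed interactions do remain supermodular.

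We claim no priority for the restriction to unary messages. As we recall, the journal version [15] already makes it, and Kolmogorov [5] quotes the result for that setting. We know of no earlier example showing that a restriction is necessary.

Notation and terminology follow [14]. We write $\bar{\mathbb R}=\mathbb R\cup\{-\infty\}$, and $\subset$ denotes strict inclusion.

## 2. Problem formulation

Let $V$ be a finite set of variables, where $v\in V$ has a finite, non-empty, totally ordered domain $X_v$. For $A\subseteq V$, elements $x_A$ of $X_A=\prod_{v\in A}X_v$ are called *joint states*. If $B\subseteq A$, then $x_B$ stands for the restriction of $x_A$.

Let $E\subseteq 2^V$ be a hypergraph containing all singletons, with an *interaction* $\theta_A\colon X_A\to\bar{\mathbb R}$ for each $A\in E$. The problem is

$$\max_{x_V}\ \sum_{A\in E}\theta_A(x_A). \tag{1}$$

Joint states are ordered componentwise, and $\wedge$ and $\vee$ are the componentwise minimum and maximum. A function $f\colon X_A\to\bar{\mathbb R}$ is *supermodular* if

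$$f(y\wedge z)+f(y\vee z)\ \ge\ f(y)+f(z)\qquad\text{for all } y,z\in X_A. \tag{2}$$

## 3. The upper bound and max-sum diffusion

A *pencil* is a triplet $(A,B,x_B)$ with $A,B\in E$, $B\subset A$ and $x_B\in X_B$. We call it *unary* if $|B|\le 1$. Fix a set $J$ of pencils that couples each interaction with each of its variables:

$$(A,\{v\},x_v)\in J\qquad\text{for all } A\in E \text{ with } |A|\ge2,\ v\in A,\ x_v\in X_v. \tag{3}$$

This is assumption (5) of [14]. Each pencil in $J$ carries a real *message* $\varphi_{A,B}(x_B)$. The messages define the *equivalent transformation*

$$\theta^{\varphi}_A(x_A)=\theta_A(x_A)+\sum_{B\mid (A,B,x_B)\in J}\varphi_{A,B}(x_B)-\sum_{C\mid (C,A,x_A)\in J}\varphi_{C,A}(x_A).$$

The messages cancel in the sum over $A$, so $\theta^\varphi$ and $\theta$ have the same objective in (1). Hence

$$U(\varphi)=\sum_{A\in E}\max_{x_A}\theta^\varphi_A(x_A)$$

is an upper bound on (1). Minimising $U$ is the dual of the LP relaxation.

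**Algorithm 1** (max-sum diffusion [14]). Sweep repeatedly through the pencils $(A,B,x_B)\in J$, in some order, performing

$$\varphi_{A,B}(x_B)\ \mathrel{+}=\ \tfrac12\Big[\theta^\varphi_B(x_B)-\max_{x_{A\setminus B}}\theta^\varphi_A(x_A)\Big].$$

A *fixed point* is a vector $\varphi$ with

$$\max_{x_{A\setminus B}}\theta^\varphi_A(x_A)=\theta^\varphi_B(x_B)\qquad\text{for all }(A,B,x_B)\in J. \tag{4}$$

A state of variable $v$ is *active* if it maximises $\theta^\varphi_{\{v\}}$. Like [14], we take the fixed point as given; on convergence, see [12].

## 4. Supermodular n-ary problems

**Theorem 1.** *Let (3) hold and let $\varphi$ be a fixed point. Suppose that*

*(a) every $\theta_A$ is supermodular and every pencil in $J$ is unary, or more generally,*

*(b) every $\theta^\varphi_A$ is supermodular.*

*Let $x_v$ be the lowest active state of variable $v$. Then $x_V$ solves (1), with value $U(\varphi)$.*

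*Proof.* A function of at most one variable satisfies (2) with equality, because $\{y_v\wedge z_v,\,y_v\vee z_v\}=\{y_v,z_v\}$. Under (a), only such functions are added to $\theta_A$, so (b) holds.

It suffices to show that $x_A$ maximises $f=\theta^\varphi_A$ for each $A\in E$. We may assume $\max f>-\infty$. Let $y$ be a componentwise minimal maximiser of $f$, and let $v\in A$.

By (3) and (4), the active states of $v$ are exactly the $v$-th components of the maximisers of $f$. So $x_v\le y_v$, and $x_v=z_v$ for some maximiser $z$. If $z_v<y_v$, then $y\wedge z$ lies strictly below $y$, and therefore

$$f(y\wedge z)<f(y),\qquad f(y\vee z)\le f(z).$$

The sum of these inequalities contradicts (2). Hence $x_v=y_v$ for all $v\in A$, that is, $x_A=y$. ∎

In particular, under the assumptions of Theorem 1 the fixed point minimises $U$ and the LP relaxation is exact.

For comparison, after its supermodularity step the proof in [14] goes through four statements:

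1. The maximisers of the interactions form an arc consistent CSP.
2. Each of its relations is a sublattice [11].
3. An arc consistent CSP whose relations are closed under $\wedge$ is solved by the lowest states [4].
4. A solution of this CSP attains the bound.

A self-contained version must prove closure in step 2, and then form and identify an iterated meet in step 3. The proof above needs neither closure nor iteration, and it never constructs the CSP. The gain is one of economy: the comparison of $y\wedge z$ with $y\vee z$ is the classical exchange argument behind [11], and looking at an extreme tuple of each relation is the idea of [4].

**Remark.** The proof uses only that the transformed weights have the original objective, are supermodular, and satisfy (4) on the pencils (3). The first two properties survive pointwise limits in $\bar{\mathbb R}$. They also survive the update that sets both sides of (4) to $-\infty$ on a unary pencil when one side already equals $-\infty$. Thus case (a) extends to runs in which the weights converge to a solution of (4) but the messages do not stay finite.

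## 5. Example: pencils of higher arity

Non-optimal fixed points are well known for general problems [13]. We now show that pencils on pairs of variables can produce them from supermodular data. The construction uses the familiar parity of a cut on a triangle [3].

**Theorem 2.** *There are an instance of (1) with finite supermodular interactions, a set $J$ satisfying (3), and an order of $J$ with the following property. Started from $\varphi=0$, Algorithm 1 reaches a fixed point in its first sweep, and the lowest active states at this point do not solve (1).*

*Proof.* Let $V=\{1,2,3,4\}$ and $X_v=\{0,1,2\}$. Let $E$ consist of the 14 subsets of size 1, 2 or 3, and let $J$ contain all pencils. Call a joint state *low* if it lies in $\{0,1\}^A$, *top* if it equals $(2,\dots,2)$, and *mixed* otherwise. Define $\theta_A$ as follows.

| $A$ | low | top | mixed |
|---|---|---|---|
| singleton | 10 | 9 | – |
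| pair | 0 | 9 | 0 |
| triple | 20 | 9 | 0 |

The indicator of the low states is supermodular: if one of $y,z$ is low then so is $y\wedge z$, and if both are low then so is $y\vee z$. Dually, the indicator of the top state is supermodular. Each $\theta_A$ is a non-negative combination of the two, so it is supermodular.

Assign three relations to each triple.

| triple | | | |
|---|---|---|---|
| $\{1,2,3\}$ | $x_1=x_2$ | $x_2=x_3$ | $x_1=x_3$ |
| $\{1,2,4\}$ | $x_1\ne x_2$ | $x_2\ne x_4$ | $x_1=x_4$ |
| $\{2,3,4\}$ | $x_2\ne x_3$ | $x_3\ne x_4$ | $x_2=x_4$ |
| $\{1,3,4\}$ | $x_1\ne x_3$ | $x_1\ne x_4$ | $x_3=x_4$ |

*Mark* a pencil $(A,B,x_B)$ if $A$ is a triple, $B$ is a pair, and $x_B$ is low and satisfies the relation on $B$ in row $A$. We need two facts.

(i) Each low state of a pair belongs to exactly one marked pencil. Indeed, each pair appears in the table once with $=$ and once with $\ne$.

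(ii) Each low state of a pair $B$ in a triple $A$ extends to a low $x_A$ that satisfies exactly one relation of row $A$, and every low $x_A$ satisfies at least one. For the first row, this holds because three bits that are not all equal contain exactly one equal pair. Each other row reduces to the first by complementing one bit.

Order $J$ so that the marked pencils come first. We claim that each of them receives the message $-10$. By induction, when a marked pencil $(A,B,x_B)$ is reached, the weights of triples have only decreased. The extension of $x_B$ given by (ii) lies in no other marked pencil of $A$, so it still has weight 20. By (i), the weight of $x_B$ is still 0. The update is therefore $(0-20)/2=-10$, as claimed.

After these updates, the weights are as follows:

- Top states have weight 9.
- Low states of singletons and pairs have weight 10.
- A low state of a triple satisfying $k\ge1$ relations has weight $20-10k\le 10$.
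- Mixed states have weight at most 0, with equality if they contain only one component from $\{0,1\}$.

We check (4) on every pencil $(A,B,x_B)$.

- If $x_B$ is low, both sides equal 10. No weight exceeds 10, and (ii) supplies an extension of weight 10 when $A$ is a triple.
- If $x_B$ is top, both sides equal 9, since its extensions are top or mixed.
- If $x_B$ is mixed, both sides equal 0. All its extensions are mixed, and the extension by state 2 has weight 0.

So we are at a fixed point, and the remaining updates change nothing. The active states of each variable are 0 and 1. The lowest ones give $(0,0,0,0)$, of value $4\cdot10+4\cdot20=120$, whereas $(2,2,2,2)$ has value $14\cdot9=126$. ∎

This fixed point does not minimise the bound either, since it has $U=14\cdot10=140$. For comparison, put $\varphi_{A,\{v\}}(0)=\varphi_{A,\{v\}}(1)$ equal to $4.5$ for pairs $A$ and to $-4$ for triples $A$, with all other messages zero. The low weights of singletons, pairs and triples become $8.5$, $9$ and $8$, and the mixed weights are at most $4.5$. This gives $U=126$, so the relaxation itself is exact on the instance.

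The point found in Theorem 2 is fixed under every order of updates. To reach it from zero, we used an order that separates pencils sharing the same $A$ and $B$. Algorithm 1 permits this. We leave open whether a run from zero can also fail when such pencils are always updated together.

## References

[1] M. C. Cooper. Minimization of locally defined submodular functions by optimal soft arc consistency. *Constraints*, 13(4), 2008.

[2] M. C. Cooper, S. de Givry, M. Sanchez, T. Schiex, M. Zytnicki, and T. Werner. Soft arc consistency revisited. *Artificial Intelligence*, 174(7–8):449–478, 2010.

[3] M. M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[4] P. Jeavons and M. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence*, 79(2):327–339, 1995.

[5] V. Kolmogorov. A new look at reweighted message passing. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 37(5), 2015. arXiv:1309.5655.

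[6] V. Kolmogorov, J. Thapper, and S. Živný. The power of linear programming for general-valued CSPs. *SIAM J. Computing*, 44(1), 2015. arXiv:1311.4219.

[7] V. A. Kovalevsky and V. K. Koval. A diffusion algorithm for decreasing energy of max-sum labeling problem. Glushkov Institute of Cybernetics, Kiev. Unpublished, approx. 1975.

[8] B. Savchynskyy. Discrete graphical models – an optimization perspective. *Foundations and Trends in Computer Graphics and Vision*, 2019. arXiv:2001.09017.

[9] M. I. Schlesinger. Syntactic analysis of two-dimensional visual signals in noisy conditions. *Kibernetika*, 4:113–130, 1976. In Russian.

[10] M. I. Schlesinger and B. Flach. Some solvable subclasses of structural recognition problems. In *Czech Pattern Recognition Workshop*, 2000.

[11] D. M. Topkis. *Supermodularity and Complementarity*. Princeton University Press, 1998.

[12] V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. In *Intl. Conf. Machine Learning (ICML)*, 2024. arXiv:2403.07004.

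[13] T. Werner. A linear programming approach to max-sum problem: A review. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 29(7):1165–1179, 2007.

[14] T. Werner. High-arity interactions, polyhedral relaxations, and cutting plane algorithm for soft constraint optimisation (MAP-MRF). In *Conf. Computer Vision and Pattern Recognition (CVPR)*, 2008.

[15] T. Werner. Revisiting the linear programming relaxation approach to Gibbs energy minimization and weighted constraint satisfaction. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 32(8):1474–1488, 2010.
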